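# Polynomial-Size Linear Programs for Integer Equal Flow Problems with a Fixed Number of Classes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An integer equal flow is an integer network flow that takes a single value on each of k given classes of arcs. For fixed k, a cheapest one can be found in polynomial time. The natural linear program has fractional vertices, however, and the usual exact formulation lists every value that the classes can carry. We prove that, for every fixed k, the convex hull of the integer equal flows in a network with m arcs is a projection of a polyhedron with $m^{O(1)}$ inequalities, whatever the class sizes, supplies and capacities. More generally, append a fixed number of integer columns, with entries at most K in absolute value, to a totally unimodular system with m rows and an integer right-hand side. If the result is a polytope, its integer hull has a formulation of size $(mK)^{O(1)}$. The exponent is independent of K, so the subdeterminants need not be bounded. The main tool is an equality test whose error bound ε has a linear programming proof of size polynomial in 1/ε.

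We also show that neither the power of K nor the restriction to fixed k can be removed. If one arc must carry a prescribed multiple of the flow on another, a network with $O(n^5)$ nodes and O(n)-bit data can require $2^{n-1}$ inequalities. For equal flows, the exponent of m must be at least k/4.

## 1. INTRODUCTION

This paper concerns the convex hull of the solutions of the *integer equal flow problem*. We are given a directed network G = (N, A) with m arcs, no isolated nodes, integer capacities $u_{ij}$ and integer supplies b(i). We are also given disjoint arc sets $R_1,\dots,R_k$, called *classes*. An *integer equal flow* is a vector x satisfying

$$\sum_{\{j:(i,j)\in A\}}x_{ij}-\sum_{\{j:(j,i)\in A\}}x_{ji}=b(i)\quad\text{for all } i\in N, \tag{1a}$$

$$0\le x_{ij}\le u_{ij}\ \text{ and }\ x_{ij}\text{ integer}\quad\text{for all }(i,j)\in A, \tag{1b}$$

$$x_{ij}=\lambda_h\quad\text{for all }(i,j)\in R_h,\ h=1,\dots,k, \tag{1c}$$

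for some $\lambda_1,\dots,\lambda_k$. We call the convex hull of these vectors the *equal flow polytope*. Replacing (1c) by $x_{ij}=\alpha_{ij}\lambda_h$ gives the *proportionate flow polytope*. Here the multipliers $\alpha_{ij}$ are positive integers with greatest common divisor one in each class, and β denotes their sum.

Ahuja, Orlin, Sechi and Zuddas [1997] introduced the case k = 1, the *simple equal flow problem*, to model a water system that must deliver the same amount in every period. In that model the class grows with the planning horizon, and the subdeterminants of the constraint matrix can grow with it. They showed that the problem, including its integer version, is nearly as easy as minimum cost flow. They also observed that multipliers enter the running time only through log β. Meyers and Schulz [2009] showed that the integer problem is hard to approximate for general k, and polynomially solvable for fixed k.

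One basic property of minimum cost flows is lost in these problems: the linear program no longer has integer vertices. We ask whether a small linear program can restore it. The *extension complexity* xc(Q) of a polytope Q is the least number of inequalities in a linear system whose solution set projects onto Q. Equations are not counted.

The disjunctive formulation of Balas [1998] has size $O(mU^k)$ if each $\lambda_h$ takes U values, which is exponential in the length of the data. Hildebrand, Oertel and Weismantel [2015] showed that a hull with one integer variable can have exponentially many vertices and facets. Cevallos, Weltge and Zenklusen [2018] approximated hulls with k integer variables, within relative distance δ, by formulations of size $m(1+k/\delta)^{O(k)}$. Bhardwaj and Narayanan [2026] gave small exact formulations for certain split closures in fixed integer dimension. A polynomial algorithm does not by itself give a small formulation, as Rothvoss [2017] showed for matchings.

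We obtain three results.

(i) For fixed k, the equal flow polytope has extension complexity $m^{O(1)}$, and the proportionate flow polytope has extension complexity $(m\beta)^{O(1)}$. Both are cases of a bound for totally unimodular systems with k additional columns (Theorem 1).

(ii) A proportionate flow polytope with one class of two arcs, in a network with $(\log\beta)^{O(1)}$ arcs, can have extension complexity at least $\beta^{1/4}/4$ (Theorem 2). Thus algorithms pay for the logarithm of β, while formulations must pay for a power of β.

(iii) For equal flows, the exponent in (i) is at least k/4 (Theorem 3).

The upper bounds concern the number of inequalities only. Their exponents are large, and we do not analyze the time needed to write the formulations down.

Following Faenza, Fiorini, Grappe and Tiwary [2015], one can view a formulation as a randomized protocol that computes the slack of a valid inequality in expectation. The disjunctive formulation tests exactly whether λ has a given value. We replace this by a randomized test, which raises two difficulties. First, a wrong answer can overcharge the slack by a factor as large as the class size K. The error must therefore be below 1/K, and repeating a test of constant error would put log K in the exponent. Second, the gap between the error and its bound must itself be a short sum of nonnegative products. Section 3 constructs a test that meets both requirements. Section 4 proves the upper bound, and Section 5 proves the lower bounds.

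## 2. PRELIMINARIES

### 2.1 Eliminating the Equal Flow Arcs

Substitute $\lambda_h$, or $\alpha_{ij}\lambda_h$, for the flows on class $R_h$, and write each equation as two inequalities. The linear relaxation becomes a polytope

$$P=\{(x,\lambda):\ \mathcal N x+D\lambda\le b\}. \tag{2}$$

Here $\mathcal N$ is totally unimodular, b is integer, and D has k integer columns with entries at most K ≥ 1 in absolute value. There are O(m) rows. We may take K ≤ m for equal flows and K ≤ β for proportionate flows. The flow polytope is a linear image of the convex hull $P_I$ of the integer points of P.

### 2.2 Nonnegative Rank

The *nonnegative rank* rk F of a matrix F is the least number of nonnegative rank-one matrices that sum to F. It is infinite if F has a negative entry. In rank calculations, products are entrywise, and a number stands for a constant matrix. A *block* is the product of a set of rows and a set of columns. The following rules are immediate.

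**Property 1.**

(a) *rk(F + G) ≤ rk F + rk G, and rk(FG) ≤ rk F · rk G.*

(b) *If F is partitioned into blocks, then rk F is at most the sum of their nonnegative ranks.*

(c) *If F ≥ 0 depends on the column only through a quantity with r possible values, then rk F ≤ r.*

(d) *Suppose each column carries a number in a fixed bounded interval, and each row is an affine function of that number that is nonnegative on the interval. Then rk F ≤ 2.*

**Property 2** (Yannakakis [1991]). *Let Q be a polytope of positive dimension. Let F list the values of some affine functions that are nonnegative on Q (the rows) at some points of Q (the columns). Then rk F ≤ xc(Q). Equality holds if all facets and all vertices are represented.*

## 3. COMPARING TWO INTEGERS

### 3.1 An Equality Test

Figure 1 describes a linear hash function over the field with 11 elements. The number T of rounds is a multiple of four, and $\rho_1,\dots,\rho_T$ are independent uniform field elements. The grades and the pairings depend on neither z nor ρ.

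```
procedure fold(z);
begin
    create n registers of grade 0, holding z_1, ..., z_n;
    for τ := 1 to T do
    begin
        pair the registers of each grade in order of index,
            leaving at most one of each grade unpaired;
        for each pair, with contents (v, v'), replace v by v + ρ_τ v'
            and raise the grade of the second register by one;
    end;
    return the contents of the registers of grade at most T/4;
end;
```

**Figure 1. The folding procedure.**

Hash functions with short seeds and small error are well known (Naor and Naor [1993]). Keeping v′ in reserve resembles the use of derivatives in multiplicity codes (Kopparty, Saraf and Yekhanin [2014]). What we need from this particular function is that its error bound can be proved by following a single register.

**Lemma 1.** *Index the columns and rows by $x,y\in\{0,1\}^n$, and let 0 < ε ≤ 1/2. There is a matrix E that depends only on x − y and equals 1 when x = y, such that*

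$$E,\qquad 1-E,\qquad \mathbf 1[x_i\ne y_i]\,(\varepsilon-E)\quad(i=1,\dots,n)$$

*all have nonnegative rank $(n/\varepsilon)^{O(1)}$.*

**Proof.** Choose T = O(log(n/ε)) with T ≥ 8 ln n and $0.92^T\le\varepsilon$. Let z = x − y, and let E be the probability that fold(z) is the zero vector.

We first bound the length of the output. Let $N_g$ count the registers of grade at most g, with $N_{-1}=0$. One round replaces $N_g$ by

$$N_g-\lfloor (N_g-N_{g-1})/2\rfloor\ \le\ (N_g+N_{g-1}+1)/2 .$$

By induction, $N_g\le g+1+n\Pr[\mathrm{Bin}(\tau,1/2)\le g]$ after τ rounds. Hoeffding's inequality now bounds the output length by $T/4+1+ne^{-T/8}\le T/4+2$.

Suppose a nonnegative function of z is computed by a decision tree that reads at most q linear forms in z. The tree has at most $11^q$ leaves. By Property 1(c), the indicator of each leaf has nonnegative rank at most $11^q$. So the function has nonnegative rank at most $11^{2q}$. Averaging over the $11^T$ seeds shows that E and 1 − E have nonnegative rank $2^{O(T)}$.

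Now fix i. If $z_i\ne0$, place a token on register i. Whenever the token's register is paired, move the token to the first register of the pair if $v+\rho_\tau v'\ne0$, and to the second otherwise. The token always sits on a nonzero register. In each round its grade rises for at most one value of $\rho_\tau$.

Let $G_\tau=2^g$, where g is the token's grade after τ rounds, and let $G_\tau=0$ if $z_i=0$. For fixed $\rho_1,\dots,\rho_{\tau-1}$, the function

$$\tfrac{12}{11}\,G_{\tau-1}-\mathbb E_{\rho_\tau}G_\tau \tag{3}$$

is nonnegative. It is determined by reading $z_i$ and the contents of the token's pair in each round, which are at most 2τ + 1 linear forms. For a fixed full seed, the function

$$2^{-T/4}G_T-\mathbf 1[z_i\ne0]\,\mathbf 1[\mathrm{fold}(z)=0] \tag{4}$$

is nonnegative, because a zero output forces the token's grade above T/4. It is determined by reading O(T) linear forms.

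Average (3) and (4) over the seeds, multiply (3) by $2^{-T/4}(12/11)^{T-\tau}$, and add. The sum telescopes to

$$\mathbf 1[z_i\ne0]\,\big(2^{-T/4}(12/11)^T-E\big),$$

which therefore has nonnegative rank $2^{O(T)}$. Since $2^{-1/4}\cdot 12/11<0.92$, the lemma follows. ♦

### 3.2 Branching on One Integer

Suppose a slack is known to grow as an integer t moves away from p, and can be factored for each single value of t near p. The next lemma combines these facts. The matrix V is a low-rank substitute for the penalty |t − s|.

**Lemma 2.** *Let U ≥ 4, W and L be positive integers. Suppose each column carries an integer t and each row an integer p, with |t|, |p| ≤ U. There is a number $\Gamma\le(WL\log U)^{O(1)}$ and a partition into at most Γ blocks with the following property. On each block there are a matrix V and an integer s, with s depending only on the row, such that:*

(a) *V + (t − s) and V − (t − s) have nonnegative rank at most Γ.*

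(b) *Let F be a matrix on the block and let r ≥ 1. If F + W + (t − p), F + W − (t − p) and F + LV have nonnegative rank at most r, then rk F ≤ Γr.*

**Proof.** Translate so that $0\le t,p<2^n$, where n = O(log U). Put μ = 16W and B = n(2μ + 1) + 1, and write integers in base B.

*The blocks.* Consider adding $\kappa(1+B+\dots+B^{n-1})$ to p, where 0 ≤ κ < B. Each carry is 0 or 1, so any one of the digits 0, …, n − 1 falls outside [μ, B − 1 − μ] for at most 2μ + 1 values of κ. Hence some κ puts all these digits in that interval. Group the rows by such a κ, and within a group add the same shift to t and p. Let $x_0,\dots,x_n$ and $y_0,\dots,y_n$ be the resulting digits of t and p. Grouping the columns by $x_0$ gives at most $B^2$ blocks.

Fix a block, and write

$$z_j=x_j-y_j,\qquad \sigma_j=\operatorname{sign}z_j,\qquad I_j=|\sigma_j|,\qquad d=t-p,\qquad d_j=\sum_{i=0}^{j}B^iz_i .$$

Sums over j below run from 1 to n. Put $Z=\sum_jB^jI_j$, V = BZ and $s=p+z_0$. Then $V\pm(t-s)=\sum_jB^j(BI_j\pm z_j)$, and (a) follows from Property 1(c).

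For (b), write X ≽ Y if rk(X − Y) is at most $(WL\log U)^{O(1)}$, with an additional factor r allowed when F is involved. We add polynomially many such relations and multiply only boundedly many. We never multiply two that involve F.

The position of $y_{j-1}$ gives

$$\mu B^{j-1}I_j\ \preceq\ \sigma_jd_j\ \preceq\ B^{j+1}I_j . \tag{5}$$

Indeed, for a fixed row and a fixed $x_j$, both differences are affine in t mod $B^j$ and nonnegative on $[0,B^j-1]$. So Property 1(d) applies.

*The tests.* As in Nisan [1993], we look for the leading difference by testing prefixes for equality. Let $\varepsilon=1/(4B^2(n+L))$. Encode the digits 1, …, n in binary, and let $E_j$ be the matrix of Lemma 1 evaluated with the digits below j set to zero. Then $E_{n+1}=1$ and $0\preceq E_j\preceq1$. Splitting into blocks by $x_i$ and $y_i$ gives

$$I_iE_j\preceq\varepsilon I_i\qquad\text{and}\qquad 1-E_j\succeq I_i/2\qquad\text{for } 1\le j\le i\le n. \tag{6}$$

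Put $Y_j=E_{j+1}-E_j$. Since E depends only on differences, $Y_j=I_jY_j$. Also $\sum_jY_j=1-E_1$. Put $G_j=I_j(F+W)-\sigma_jd$. The hypothesis gives F + W ≽ 0 and $0\preceq G_j\preceq2I_j(F+W)$. Direct expansion shows that

$$F=E_1(F+LV)+\tfrac12\Big[(1-E_1)(F+W)+\sum_jY_jG_j\Big]+\Big[\tfrac12\sum_jY_j\sigma_jd-W(1-E_1)-LE_1V\Big]. \tag{7}$$

We show that each of the three terms is ≽ 0. For the first this is clear. For the second, (6) gives

$$Y_jG_j\succeq-E_jG_j\succeq-\varepsilon G_j\succeq-4\varepsilon(1-E_1)(F+W),$$

and 4εn ≤ 1.

For the third term, split d as $d_j+\sum_{i>j}B^iz_i$. We have $\pm\sigma_jz_i\preceq BI_i$, so (6) gives

$$Y_j\sigma_j(d-d_j)\succeq-2\varepsilon BZ .$$

By (5) and (6),

$$Y_j\sigma_jd_j\ \succeq\ \mu B^{j-1}I_jE_{j+1}-B^{j+1}I_jE_j\ \succeq\ \mu B^{j-1}Y_j-\varepsilon B^{j+1}I_j .$$

Summation by parts and (6) give

$$\sum_jB^{j-1}Y_j\succeq\tfrac12\sum_jB^{j-1}(1-E_j)\succeq Z/(4B).$$

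Finally, $1-E_1=\sum_jY_j\preceq\sum_jI_j\preceq Z/B$ and $E_1V\preceq\varepsilon BZ$. The third term of (7) is therefore

$$\succeq\Big(\frac{\mu}{8B}-\frac WB-\varepsilon B(n+1+L)\Big)Z\ \succeq\ 0 .\qquad ♦$$

## 4. EQUAL FLOW POLYTOPES

In this section P is any polytope of the form (2), and m ≥ 2 is its number of rows. The number k is fixed, and constants in O(·) may depend on it. We may assume that $P_I$ has positive dimension. Choose an integer U ≥ 4 with $\|\lambda\|_\infty<U$ on P.

### 4.1 The Parametric Cost Function

Ahuja et al. [1997] observed that, for one class of K arcs, the optimal cost is a convex function of λ whose breakpoints have denominators at most K. We need this in several dimensions.

Let $\mathcal H_K$ be the arrangement of all hyperplanes $a\cdot\lambda=a_0$ with a and $a_0$ integer and $\|a\|_\infty\le K$. Call a convex function $\varphi:\mathbb R^k\to\mathbb R$ *(K, U)-admissible* if it is affine on each cell of $\mathcal H_K$, and nonnegative both on $\mathbb Z^k$ and outside $[-U,U]^k$.

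**Lemma 3.** *If an affine function f is nonnegative on $P_I$, then some (mK, U)-admissible function φ satisfies φ(λ) ≤ f(x, λ) on P.*

**Proof.** Write $f=c\cdot x+e\cdot\lambda+e_0$. For a large number Π, put

$$\varphi(\lambda)=e\cdot\lambda+e_0+\max\{y\cdot(D\lambda-b):\ \mathcal N^{\mathsf T}y=-c,\ 0\le y\le\Pi\}.$$

The set of feasible y is nonempty for large Π, because P has a nonempty bounded fiber. So φ is finite and convex, and weak duality gives φ ≤ f on P.

By total unimodularity, every edge of the set of feasible y is parallel to a vector $g\in\{0,\pm1\}^m$. The sign of $g\cdot(D\lambda-b)$ is constant on each open cell of $\mathcal H_{mK}$. One vertex is therefore optimal throughout the cell, and φ is affine there.

Now let Π grow. If the fiber of P over λ is nonempty, then φ(λ) eventually equals the minimum of f on it. For integer λ this minimum is attained at an integer point, so it is nonnegative. If the fiber is empty, then φ(λ) increases to infinity. By compactness, it does so uniformly on the boundary of $[-U,U]^k$.

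Fix an integer $\lambda^0$ with a nonempty fiber. For large Π, the function φ is nonnegative at all integer points of the cube and exceeds $\varphi(\lambda^0)$ on its boundary. By convexity it is then nonnegative outside the cube. ♦

### 4.2 Reducing the Number of Classes

Suppose each column of a matrix F carries a point $\lambda\in\mathbb Z^k\cap[-U,U]^k$, and each row carries a convex function φ. We say that F *dominates* these functions *with rank r* if rk(F − h(λ)) ≤ r for every choice of one affine function h ≤ φ per row.

The next proof follows the recursion of Lenstra [1983], which Cevallos et al. [2018] used for approximate formulations. Lemma 2 allows us to make it exact. We use the flatness theorem (see Kannan and Lovász [1988]): there is a positive integer ω, depending only on k, such that every convex body in $\mathbb R^k$ without integer points has width at most ω along some nonzero integer vector.

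**Lemma 4.** *Let K ≥ 2, U ≥ 4 and r ≥ 1. If F dominates (K, U)-admissible functions with rank r, then $\operatorname{rk}F\le r\,(K\log U)^{O(1)}$.*

**Proof.** We use induction on k. The rows with φ ≥ 0 everywhere have nonnegative rank at most r, by the choice h = 0. This settles k = 0. In any other row, φ attains a negative minimum −γ at some $\lambda^*\in[-U,U]^k$. Scale the row and its function so that γ = 2ω.

We first show that

$$\varphi(v+w)\ge-K\gamma\|w\|_1\qquad\text{for all } v\in\mathbb Z^k,\ w\in\mathbb R^k. \tag{8}$$

This is clear if $\|w\|_1\ge1/K$. A segment of $\ell_1$-length 1/K that starts at v crosses no hyperplane of $\mathcal H_K$. So φ is affine on it, with end values at least 0 and −γ. This proves (8).

Let $C=\{\varphi\le-\gamma/2\}$. By (8), the sum of C and the $\ell_1$-ball of radius 1/(3K) contains no integer point. The flatness theorem gives a primitive integer vector a along which this sum has width at most ω. Hence $\|a\|_\infty\le2K\omega$, and C has width at most ω along a.

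If λ ∉ C, the segment from $\lambda^*$ to λ leaves C after a fraction θ of its length. Here $\theta|a\cdot(\lambda-\lambda^*)|\le\omega$, and convexity gives $\theta(\varphi(\lambda)+\gamma)\ge\gamma/2$. If λ ∈ C, then $|a\cdot(\lambda-\lambda^*)|\le\omega$. In both cases $\varphi(\lambda)\ge|a\cdot(\lambda-\lambda^*)|-3\omega$. With $p=\lfloor a\cdot\lambda^*\rfloor$ and W = 3ω + 1, we obtain

$$\varphi(\lambda)\ge|a\cdot\lambda-p|-W. \tag{9}$$

Group the rows by a. There are $K^{O(1)}$ groups. Within a group, make a unimodular change of coordinates to (λ′, t), where t = a·λ. By the Hermite normal form, the transformation and its inverse can be chosen with entries $K^{O(1)}$. The functions are now $(K_1,U_1)$-admissible, and the columns lie in $[-U_1,U_1]^k$, for some $K_1=K^{O(1)}$ and $U_1=UK^{O(1)}$.

Apply Lemma 2 with $L=K_1\gamma$, and fix a block. By (9), the matrices F + W ± (t − p) have nonnegative rank at most r. It remains to bound rk(F + LV). For each row, define the convex function

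$$\psi(\lambda')=\min_{\tau\in\mathbb R}\ \big(\varphi(\lambda',\tau)+L|\tau-s|\big). \tag{10}$$

*The function ψ is $(2K_1^2,U_1)$-admissible.* It is nonnegative outside the cube. It is nonnegative at integer points by (8), applied in the new coordinates at v = (λ′, s). The minimum in (10) is attained on a hyperplane of $\mathcal H_{K_1}$ that is the graph of an affine function of λ′. Over an open cell of $\mathcal H_{2K_1^2}$, such a graph meets no other hyperplane of $\mathcal H_{K_1}$, so the objective in (10) is affine along it. On that cell ψ is thus a minimum of affine functions. Being also convex, it is affine there.

*The matrix F + LV dominates the functions ψ with rank r + 2Γ.* Let h ≤ ψ be affine. The convex function $\inf_{\lambda'}(\varphi(\lambda',\tau)-h(\lambda'))$ of τ lies above the concave function −L|τ − s|. Separating the two gives a slope $\ell\in[-L,L]$ with $h(\lambda')+\ell(\tau-s)\le\varphi(\lambda',\tau)$ everywhere. Then

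$$F+LV-h=\big(F-h-\ell(t-s)\big)+\frac{L+\ell}2\big(V+(t-s)\big)+\frac{L-\ell}2\big(V-(t-s)\big),$$

and Lemma 2(a) gives the claim.

By induction, $\operatorname{rk}(F+LV)\le r(K\log U)^{O(1)}$. Apply Lemma 2(b), and add over the blocks and groups. ♦

Now let F list the slacks of the facets of $P_I$ at the integer points of P, and give each row its function from Lemma 3. If h ≤ φ is affine, then f − h is nonnegative on P. By Farkas' lemma, it is a nonnegative combination of 1 and the m slacks of (2). So F dominates these functions with rank m + 1. Lemma 4 and Property 2 yield

$$\operatorname{xc}(P_I)\le(mK\log U)^{O(1)}. \tag{11}$$

### 4.3 Removing the Dependence on Capacities

Integer hulls depend on the right-hand side in an essentially periodic way (Wolsey [1981], Eisenbrand and Rothvoss [2025]). We prove the form of this fact that we need.

Write $\mathcal M=[\mathcal N\ D]$ and $P(b)=\{y:\mathcal My\le b\}$. Since P is bounded, $\mathcal M$ has at most m columns. Expansion along the columns of D bounds its subdeterminants by $\Delta=(mK)^k$. By Cook, Gerards, Schrijver and Tardos [1986], if the integer program is feasible, then every optimal solution of the linear program is within $\ell_\infty$-distance mΔ of an optimal integer solution.

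**Lemma 5.** *There are integer vectors b′ and b″ such that b′ has encoding length $(mK)^{O(1)}$ and $P_I(b)=P_I(b')+P(b'')$.*

**Proof.** For a row basis B, let $y_B(b)$ be the basic solution, and let $\ell_{B,i}(b)$ be its slack in row i. Multiplied by the determinant of the basis, $\ell_{B,i}$ is an integer linear form with coefficients at most Δ in absolute value.

Consider the vectors at which every form $\ell_{B,i}$ and every coordinate either vanishes or has the same sign as at b. They form a pointed cone. By Cramer's rule and Carathéodory's theorem, $b=\sum_{j\le m}\mu_jb^j$, where $\mu_j\ge0$ and the $b^j$ are integer vectors in this cone with $\|b^j\|_\infty\le(m\Delta)^m$.

Let $\Theta=(m^2K\Delta^2)!$. Put $\mu_j'=\mu_j$ if $\mu_j<2\Theta$. Otherwise let $\mu'_j\in[\Theta,2\Theta)$ be congruent to $\mu_j$ modulo Θ. Put $b'=\sum_j\mu_j'b^j$ and b″ = b − b′. The entries of b″ are multiples of Θ. Hence b′ is an integer vector of the required length, and every $y_B(b'')$ is integer. In particular, $P_I(b')+P(b'')\subseteq P_I(b)$.

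Conversely, let z be a vertex of $P_I(b)$. Take an objective for which z is the unique optimum, and let B be an optimal basis for it over P(b). Then $\|z-y_B(b)\|_\infty\le m\Delta$, and B is feasible for b″. It suffices to show that the integer point $z-y_B(b'')$ lies in P(b′).

Fix a row i. If $\ell_{B,i}(b'')=0$, this point has the same slack in P(b′) as z has in P(b). Otherwise some j has $\mu_j'\ge\Theta$ and $\ell_{B,i}(b^j)\ge1/\Delta$. The slack is then

$$\ell_{B,i}(b')-\mathcal M_i(z-y_B(b))\ \ge\ \Theta/\Delta-mK\cdot m\Delta\ \ge\ 0.\qquad ♦$$

It follows that $\operatorname{xc}(P_I(b))\le\operatorname{xc}(P_I(b'))+m$. Applying (11) to b′ proves our main result.

**Theorem 1.** *For each k there is a constant $c_k$ such that every polytope (2) with m ≥ 2 rows satisfies $\operatorname{xc}(P_I)\le(mK)^{c_k}$. In particular, for a fixed number of classes in a network with m arcs, the equal flow polytope has extension complexity $m^{O(1)}$, and the proportionate flow polytope has extension complexity $(m\beta)^{O(1)}$.*

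## 5. PROPORTIONATE FLOW POLYTOPES

We now show that the power of β in Theorem 1 is unavoidable. The averaging in Section 5.2 adapts the method of Razborov [1992] and Rothvoss [2017], in the information-theoretic form of Bar-Yossef, Jayram, Kumar and Sivakumar [2004] and Göös, Jain and Watson [2018]. The base case of Lemma 8 corresponds to the three-edge symmetry in Rothvoss's proof. We then carry that case through many scales of flow, and compare different values of λ.

### 5.1 The Network

For n ≥ 1, put

$$U=2^n,\qquad H=4n+3,\qquad M=2^H=8U^4,\qquad q=2^{27}n^3 .$$

The network has two *hubs* s and s̄. Every other node is a *source* with supply $2^i$ or a *sink* with demand $2^i$, where i < H + n is its *level*. We write w(S) for the total supply of a set S of sources.

*Ordinary* arcs, of capacity $2^{H+n}$, run from every source to every sink and to both hubs, and from both hubs to every sink. The single class consists of (s, s̄), with multiplier M + 1, and (s̄, s), with multiplier 1. Their capacities restrict λ to 0, …, U − 1. Together they carry a net flow Mλ from s to s̄.

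The *core* consists of the hubs and the following nodes:

- six *plain* sources at each level 0, …, H;
- two sources $g_i,g_i'$ of level H + i, for each 0 ≤ i < n;
- one sink of each level.

Fix a set $T^0$ containing three plain sources of each level 0, …, H, and put $b(s)=-w(T^0)$.

A *cell* is a sink of level h together with sources whose levels form one of the lists

$$(h),\qquad(h-1,h-1),\qquad(H,H,H+1,\dots,h-1)\ \text{ for } h>H. \tag{12}$$

The list is the *type* of the cell. Every cell has net supply zero. For each type and each κ ∈ {1, 2, 3}, add q disjoint *spare* cells of *kind* κ. Choose b(s̄) so that the supplies sum to zero. The network has $O(n^5)$ nodes, $O(n^9)$ arcs and O(n)-bit data.

A *cut* is a node set C that contains s, omits s̄, and has b(C) = Mp + 1 for an integer p. Let out(C, x) be the flow on the ordinary arcs leaving C. Conservation gives out(C, x) ≥ max{0, M(p − λ) + 1}. Hence

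$$f(C,x)=\operatorname{out}(C,x)+\lambda-p-1\ \ge\ 0$$

for every integer proportionate flow x. By Property 2, it suffices to prove rk f ≥ U/2. So suppose that

$$f(C,x)=\sum_{j=1}^r\xi^j(C)\,\eta^j(x)$$

with nonnegative factors and r ≤ U.

A set S of core sources with $w(S)-w(T^0)=Mp+1$ stands for the cut S ∪ {s}. A set T of core sources with $w(T)-w(T^0)=M\lambda$, where λ ∈ {0, …, U − 1}, stands for a flow in the core. In this flow the sources in T ship to s, and all other core sources and sinks are served by s̄. Then

$$f(S,T)=w(S\setminus T)+\lambda-p-1. \tag{13}$$

### 5.2 Averaging the Factorization

A cell may be in one of four states:

- state 0: outside the cut, and served by s̄;
- state 1: outside the cut, with its sources shipping to its own sink;
- state 2: inside the cut, with its sources shipping to its own sink;
- state 3: inside the cut, and served by s.

A *step of kind κ* switches one cell between states κ − 1 and κ. It changes only the cut if κ = 2, and only the flow otherwise. It preserves p, λ and f.

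Extend each cut C and each flow x of the core to the whole network by placing every spare cell of kind κ in state κ − 1 or κ, according to an independent fair bit. The extended cut $\tilde C$ and the extended flow $\tilde x$ are independent. Every permutation π that fixes the hubs and preserves supplies also preserves f. Define

$$\xi_C(j,\pi)=\mathbb E\,\xi^j(\pi\tilde C),\qquad\eta_x(j,\pi)=\mathbb E\,\eta^j(\pi\tilde x).$$

Then $\sum_j\xi_C\eta_x=f(C,x)$ for every π. The symbol ∫ denotes summation over j and averaging over π. In particular, ∫1 = r.

An *exchange* X = (X⁻ → X⁺) consists of two disjoint sets of core sources with the same total supply, each with a list of levels from (12). This supply is the *weight* of X. We call X *free* for (S, T) if X⁻ ⊆ S ∩ T and X⁺ is disjoint from S ∪ T. We write S + X for the result of replacing X⁻ by X⁺. Put $\delta=2^{-12}/n$ and ε = 12δ.

**Lemma 6.** *If X is free for (S, T), then*

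$$\int(\xi_S-\xi_{S+X})_+\,\eta_T\le\varepsilon f(S,T)\qquad\text{and}\qquad\int\xi_S\,(\eta_T-\eta_{T+X})_+\le\varepsilon f(S,T).$$

**Proof.** We may assume that f = f(S, T) is positive. We first show that one step on a cell $Z_0$ of the core changes the product ξη by at most δf in $L^1$.

Let $Z_1,\dots,Z_q$ be the spare cells with the type of $Z_0$ and the kind of the step. Let $\zeta_1,\dots,\zeta_q$ be their bits, and let another fair bit $\zeta_0$ decide the state of $Z_0$. Fix π. Given all bits, draw an index J, taking the value j with probability $\xi^j\eta^j/f$. Let $d_i(\pi)$ be the $\ell_1$-distance between the laws of J given $\zeta_i=0$ and given $\zeta_i=1$. By Pinsker's inequality and the independence of the bits,

$$\sum_{i=0}^qd_i(\pi)^2\le8\sum_{i=0}^qI(J;\zeta_i)\le8\ln r\le8n,$$

where I denotes mutual information. Composing π with the swap of $Z_0$ and $Z_i$ interchanges $d_0$ and $d_i$. So the average of $d_0$ over π is at most $\sqrt{8n/q}=\delta$. The $L^1$ change in ξη is f times this average.

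Now take the core sink whose demand is the weight of X. Three steps move the cell formed by this sink and X⁺ from state 0 to state 3. Three more move the cell formed by this sink and X⁻ from state 3 to state 0. The result is (S + X, T + X).

Let $\nu_0,\dots,\nu_6$ be the successive products ξη, and let $\chi=\sum_i|\nu_{i+1}-\nu_i|$. Then ∫χ ≤ 6δf. It suffices to show that both integrands in the lemma are at most 2χ.

This is clear where $\chi\ge\nu_0/2$. Elsewhere, all $\nu_i$ exceed $\nu_0/2>0$. Each of $\xi_{S+X}/\xi_S$ and $\eta_{T+X}/\eta_T$ is then a product of some of the ratios $\nu_{i+1}/\nu_i$. Each is therefore at least $1-2\chi/\nu_0$, as required. ♦

**Lemma 7.** *Let S = T + e, where e ∉ T is a core source of level 0. Let X and Y be node-disjoint exchanges of the same weight w, both free for (S, T). Then*

(a) $\int\min(\xi_{S+X},\xi_{S+Y})\,\eta_T\le\varepsilon w$;

(b) $\int|\xi_{S+X+Y}-\xi_{S+X}-\xi_{S+Y}|\,\eta_T\le6\varepsilon w$.

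**Proof.** By (13), the cuts S + X, S + Y and S + X + Y have slacks w, w and 2w at T. Also f(S + X, T + X) = 0, so $\eta_{T+X}=0$ wherever $\xi_{S+X}>0$. The integrand in (a) is thus at most $\xi_{S+Y}(\eta_T-\eta_{T+X})_+$, and Lemma 6 proves (a).

The function $(\xi_{S+X}+\xi_{S+Y}-\xi_{S+X+Y})\eta_T$ has integral zero. By (a) and two applications of Lemma 6, its positive part has integral at most 3εw. This proves (b). ♦

### 5.3 Moving a Crossing Source

The next lemma says that the terms of the factorization can hardly tell which source sends its supply across the cut.

**Lemma 8.** *Let T consist of three plain sources of each level 0, …, H and some of $g_0,\dots,g_{n-1}$. Let e ∉ T be a plain source of level 0. Let v ∈ T and a, a′ ∉ T + e be distinct plain sources of level i. Then*

$$\int|\xi_{T+e+a-v}-\xi_{T+e+a'-v}|\,\eta_T\ \le\ \theta_i,\qquad\text{where }\theta_i=19(i+1)\varepsilon2^i .$$

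**Proof.** Let i = 0, and take another v′ ∈ T of level 0. Apply Lemma 7(b) to T + a with the exchanges v → e and v′ → a′. Apply it also to T + a′ with v → e and v′ → a. The cuts S + Y and S + X + Y are the same both times. Subtracting gives the bound 12ε.

Assume the lemma for level i. We prove it for plain sources d ∈ T and c, c′ ∉ T of level i + 1. At level i, let $v_1,v_2,a$ be the plain sources in T, and take plain sources $v_3,a'\notin T+e$. For l = 1, 2, put

$$T^*=T-a+v_3,\qquad S_l=T^*+e+a-v_l,\qquad S_l'=T^*+e+a'-v_l,$$

$$S=T+e+c-v_1-v_2,\qquad S'=T+e+c'-v_1-v_2,$$

$$\mu_l=\min(\xi_{S_l},\xi_{S_l'})\,\eta_{T^*},\qquad\mu=\min(\xi_S,\xi_{S'})\,\eta_T .$$

The induction hypothesis for $T^*$ gives $\int\mu_l\ge2^i-\theta_i/2$. Lemma 7(a), applied to $S_1$ and $S_2'$, gives $\int\min(\mu_1,\mu_2)\le\varepsilon2^i$. Pointwise,

$$(\mu_l-\mu)_+\le(\xi_{S_l}-\xi_S)_+\,\eta_{T^*}+(\xi_{S_l}-\xi_{S'})_+\,\eta_{T^*}+\xi_{S_l'}(\eta_{T^*}-\eta_T)_+ .$$

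The cuts S and S′ arise from $S_l$ by exchanging $\{v_3,v_{3-l}\}$ for c or c′. These exchanges are free for $(S_l,T^*)$. The flow T arises from $T^*$ by the exchange $v_3\to a$, which is free for $(S'_l,T^*)$. So Lemma 6 gives $\int(\mu_l-\mu)_+\le3\varepsilon2^i$. Altogether,

$$\int\mu\ge2^{i+1}-\theta_i-7\varepsilon2^i .$$

Both S and S′ have slack $2^{i+1}$ at T. Hence

$$\int|\xi_S-\xi_{S'}|\,\eta_T\le2\theta_i+7\varepsilon2^{i+1}.$$

Finally, apply Lemma 7(b) to T + e with the exchanges d → c and $\{v_1,v_2\}\to c'$. Apply it again with c and c′ interchanged. The cut obtained by performing both exchanges is the same both times. The integral to be bounded is therefore at most $2\theta_i+(7+12)\varepsilon2^{i+1}=\theta_{i+1}$. ♦

### 5.4 Comparing Different Values of λ

Fix a plain source $e\notin T^0$ of level 0, and distinct plain sources $v\in T^0$ and $a,a'\notin T^0$ of level H. For 0 ≤ t < U, let $T_t$ consist of $T^0$ and those $g_i$ for which bit i of t is 1. This flow has λ = t. Put

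$$S_t=T_t+e+a-v,\qquad S_t'=T_t+e+a'-v,\qquad\nu_t=\xi_{S_t}\eta_{T_t}.$$

Both cuts have slack M at $T_t$. In particular, $\nu_t\le M$ pointwise.

For each $g_i\in T_t$, define an exchange $X_{t,i}$ as follows. It removes $g_i$ and adds a. For each l < i, it adds $g_l$ if $g_l\notin T_t$, and $g_l'$ otherwise. This exchange is free for $(S_t',T_t)$.

Call t *good* at (j, π) if $\eta_{T_t+X_{t,i}}\ge\eta_{T_t}/2$ there for all these exchanges. By Lemma 6, the integral of $\xi_{S_t'}\eta_{T_t}$ over the points where t is not good is at most 2nεM. By Lemma 8, $\min(\xi_{S_t},\xi_{S_t'})\eta_{T_t}$ has integral at least $M-\theta_H/2$. Therefore

$$\int\mathbf 1[t\text{ good}]\,\nu_t\ \ge\ M\big(1-10(H+1)\varepsilon-2n\varepsilon\big)\ \ge\ M(1-82n\varepsilon)\ \ge\ \tfrac34M. \tag{14}$$

Suppose t < t′ are both good at one point (j, π). Let i be their highest differing bit, and put $T'=T_{t'}+X_{t',i}$. Then $S_t\setminus T'=\{e\}$, so (13) gives $f(S_t,T')=t'-t<U$. Since t′ is good, $\xi_{S_t}\eta_{T_{t'}}\le2U$ at this point. Also $\xi_{S_{t'}}\eta_{T_t}\le f(S_{t'},T_t)\le MU$. Multiplying gives

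$$\nu_t\,\nu_{t'}\le2MU^2 .$$

So at each point, at most one good t has $\nu_t>U\sqrt{2M}$. It follows that

$$\sum_t\mathbf 1[t\text{ good}]\,\nu_t\ \le\ M+U^2\sqrt{2M}\ =\ \tfrac32M .$$

Integrating and using (14) gives $\tfrac34MU\le\tfrac32Mr$, that is, r ≥ U/2. Since $\beta=8U^4+2$, we have proved the following.

**Theorem 2.** *For every n ≥ 1 there is a network with $O(n^5)$ nodes, $O(n^9)$ arcs, O(n)-bit data and one class of two arcs, whose proportionate flow polytope has extension complexity at least $2^{n-1}\ge\beta^{1/4}/4$.*

In this network λ takes $2^n$ values. The disjunctive formulation, which lists them all, is therefore optimal up to a factor polynomial in n.

### 5.5 Several Equal Flow Classes

The multiplier M can be simulated by k equal flow classes. Write $M=M_1\cdots M_k$, where each $M_h$ is a power of two that is at most $2^{\lceil H/k\rceil}$. Delete the two arcs between the hubs.

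For each h < k, add two nodes of zero supply. Join them by $M_h$ parallel arcs of class h in one direction, and by one arc of class h + 1 in the other. This forces $\lambda_{h+1}=M_h\lambda_h$. Add also $M_k$ parallel arcs of class k from s to s̄. Give the arcs of class 1 capacity U − 1, and the other new arcs capacity MU. Parallel arcs may be subdivided if desired.

The flow from s to s̄ is now $M\lambda_1$. The resulting equal flow polytope therefore projects onto the polytope of Theorem 2. For fixed k, the network has $O(2^{4n/k})$ arcs.

**Theorem 3.** *For every fixed k ≥ 1 there are equal flow polytopes with k classes, in networks with an arbitrarily large number m of arcs, whose extension complexity is $\Omega(m^{k/4})$.*
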